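\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\mathfrak d}
\newcommand{\nn}{\mathfrak n}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\sdist}{sdist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}

\title[The singular limit of momentum-based minimization]{The singular limit of momentum-based Ginzburg-Landau minimization for small and large time steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
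We prove a sharp interface limit for the minimization of the Ginzburg-Landau functional with momentum. Akande, Dondl, Gupta, Onwunta and Wojtowytsch found by formal expansions that interfaces of the accelerated Allen-Cahn equation obey $\dot V=(1-V^2)(H-\alpha V)$. We justify this law and extend it to the FISTA iteration with convex-concave splitting, with step sizes $\tau$ ranging from arbitrarily small to infinite. The result holds in every dimension, for well-prepared data, while the limiting flow is smooth. The time discretization creates a friction which is cubic in the velocity. It changes the law when $\tau\sim\eps^2$ and leads to the parabolic flow $aV+bV^3=H$ for larger steps. With suitable parameters, FISTA moves an interface a distance of order one in $O(\eps^{-4/3})$ steps, whereas gradient descent and the CINEMA scheme with the same splitting need at least $c\,\eps^{-2}$ steps.
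\end{abstract}

\maketitle

\section{Introduction}

A soap film reduces its area quickly, but a phase field approximation of it may take many iterations to do the same. If the diffuse interface has width $\eps$, gradient descent with convex-concave splitting advances it by roughly $\eps^2$ per iteration, however large the nominal step size \cite{DOSW}. In convex optimization, the standard remedy for a stiff problem is momentum.

Akande, Dondl, Gupta, Onwunta and Wojtowytsch \cite{ADGOW} explored this remedy for the Ginzburg-Landau functional. In continuous time it yields the accelerated Allen-Cahn equation
\begin{equation}\label{aac}
u_{tt}+\alpha u_t=\Delta u-\eps^{-2}W'(u).
\end{equation}
Their central analytic result, obtained by formal expansions for well-prepared data, is the singular limit
\begin{equation}\label{formal}
\dot V=(1-V^2)(H-\alpha V),
\end{equation}
which relates the normal velocity $V$ of the interface to its mean curvature $H$. Their experiments show that a discretization of FISTA type \cite{BT} outperforms gradient descent for an intermediate range of large steps, while a second discretization, CINEMA, does not. In the useful range, the iterates look parabolic and do not resemble \eqref{formal}. This regime was left without a theory.

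In this article we take the singular limit of the iteration itself and obtain the following.

\begin{enumerate}
\item We prove, with a rate, that well-prepared FISTA iterates follow smooth solutions of
\[
m\dot V+bV^3=(1-mV^2)(H-aV).
\]
The coefficients are explicit in terms of the step size $\tau$ and the momentum parameter $\rho$. No upper bound on $\tau$ is needed.
\item We recover \eqref{formal} for the PDE \eqref{aac} and for $\tau=\eps^p$ with $p>2$. The exponent is sharp, since the cubic term is present for $p=2$.
\item We identify the limit for large steps as the parabolic flow $aV+bV^3=H$. It includes motion by the cube root of the mean curvature.
\item We prove acceleration in this non-convex problem. A unit of geometric time costs $\eps^{-4/3}$ steps of FISTA with suitable parameters. Gradient descent and CINEMA need $c\,\eps^{-2}$ steps for any macroscopic motion.
\end{enumerate}

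In short, momentum speeds up the interface until the numerical friction of the scheme balances the curvature.

The closest rigorous results concern continuous time. For $\alpha=0$, \eqref{formal} describes timelike minimal surfaces, as Neu \cite{Neu} found formally; see \cite{RN} for formal results with damping. Convergence for $\alpha=0$ was proved by Jerrard \cite{J}, extended to Lorentzian backgrounds by Galv\~ao-Sousa and Jerrard \cite{GSJ}, and refined to all orders by del Pino, Jerrard and Musso \cite{dPJM}. Linear friction can be encoded in a Lorentzian metric with one more dimension, so our corollary for the PDE is close to \cite{GSJ}. Strongly damped equations converge to mean curvature flow \cite{HN,FLM}. In discrete time, convex splitting schemes with momentum are analyzed for fixed $\eps$ in \cite{CDILX}, and the delay caused by splitting without momentum is studied in \cite{XLWB,DOSW}. We know of no earlier singular limit for FISTA. The cubic friction can be viewed as the effect on a moving front of the Hessian-driven damping hidden in Nesterov's method \cite{SDJS}.

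As in \cite{dMS,ABC,dPJM}, our proof combines an approximate solution of high order with a linear estimate. The main difficulty is the latter. For large steps it must hold over many relaxation times of the momentum, and the friction which makes this possible is positive only after averaging across the interface.

Section \ref{s:background} fixes the setting, and Section \ref{s:limit} states the main theorem and its consequences. We construct approximate solutions in Section \ref{s:approx} and prove their stability in Section \ref{s:stab}. Section \ref{s:conclusion} discusses what remains open.

\section{Background Material}\label{s:background}

\subsection{The Ginzburg-Landau functional and the optimal profile}
On the flat torus $\T^d$, $d\ge2$, let
\[
F^{GL}_\eps(u)=\int_{\T^d}\frac\eps2|\nabla u|^2+\frac{W(u)}\eps\,dx .
\]
We assume that $W\ge0$ is smooth and even, vanishes exactly at $\pm1$, and satisfies $W''<2$ and $W''(1)=k^2$ with $k>0$. Thus $W_{conc}(u)=W(u)-u^2$ is concave. The potentials $W_R$ used in \cite{ADGOW} have these properties.

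The optimal profile is the increasing solution of $\phi'=\sqrt{2W(\phi)}$, $\phi(0)=0$. Since $\sqrt{2W}$ is smooth on $[-1,1]$ with simple zeros at the ends, $\phi'(z)$ is comparable to $e^{-k|z|}$, and $|\phi-\sign|+|\phi^{(j)}|\le C_j\phi'$ for $j\ge1$. Moreover $\phi''=W'(\phi)$ and $\phi'''=W''(\phi)\phi'$. We set
\[
c_0=\int_\R(\phi')^2,\qquad c_2=\frac1{c_0}\int_\R(\phi'')^2,\qquad c_3=\frac1{c_0}\int_\R(\phi''')^2 .
\]

\subsection{Geometric flows}
Let $E(t)\subset\T^d$ be smoothly evolving open sets with smooth boundaries $\Gamma(t)$, and let $\sdist$ be the signed distance, positive in $E(t)$. We put $V=\partial_t\sdist$, which is constant along normals near $\Gamma(t)$, and $H=\Delta\sdist$ on $\Gamma(t)$. A dot denotes the time derivative along normal trajectories. For $m\in\{0,1\}$ and $a,b\ge0$ we consider
\begin{equation}\label{law}
m\dot V+bV^3=(1-mV^2)(H-aV).
\end{equation}
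We call a smooth solution \emph{regular} if $|V|<1$ in the case $m=1$, and if $a+bV^2>0$ in the case $m=0$. These conditions make the equation strictly hyperbolic or strictly parabolic, respectively.

For a function $r(t,x)$ with $g:=(|\nabla r|^2-mr_t^2)^{1/2}>0$, define
\[
\mathcal G[r]=g\Big\{m\,\partial_t\frac{r_t}g-\dv\frac{\nabla r}g+a\,\frac{r_t}g+b\Big(\frac{r_t}g\Big)^3\Big\}.
\]
The level sets of $r$ have normal $\nu=\nabla r/|\nabla r|$, velocity $V=r_t/|\nabla r|$, curvature $H=\dv\nu$ and acceleration $\dot V=V_t-V\nu\cdot\nabla V$. Inserting $g=|\nabla r|(1-mV^2)^{1/2}$ gives
\begin{equation}\label{levelset}
\mathcal G[r]=\frac{|\nabla r|}{1-mV^2}\big\{m\dot V+bV^3-(1-mV^2)(H-aV)\big\}.
\end{equation}

\subsection{Momentum schemes with convex-concave splitting}
Let $\tau\in(0,\infty]$ and $\rho\in[0,1]$. After eliminating the velocity $v_n=\rho(u_n-u_{n-1})/\tau$, the FISTA scheme of \cite{ADGOW} starts from $u_0,u_1$ and reads, for $n\ge2$,
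\begin{equation}\label{fista0}
y_n=u_{n-1}+\rho(u_{n-1}-u_{n-2}),\qquad
\frac{u_n-y_n}{\tau^2}=\Delta u_n-\frac{2u_n+W_{conc}'(y_n)}{\eps^2}.
\end{equation}
CINEMA evaluates $W'_{conc}$ at $u_{n-1}$ instead of $y_n$. For $\rho=0$, both are gradient descent with step size $\tau^2$. With
\[
\kappa=2+\frac{\eps^2}{\tau^2},\qquad Ju_n=u_n-(1+\rho)u_{n-1}+\rho u_{n-2},
\]
the scheme \eqref{fista0} becomes
\begin{equation}\label{fista}
\kappa Ju_n-\eps^2\Delta u_n+W'(u_n-Ju_n)=0 .
\end{equation}

\section{The Singular Limit of FISTA and of the Accelerated Allen-Cahn Equation}\label{s:limit}

\subsection{Singular limit}
For large steps, $\tau$ is not the time which elapses in one iteration. We therefore assign $u_n$ to the time $nh$ for a separate parameter $h>0$, and define
\[
m_\eps=\frac{\kappa h^2}{\eps^2},\qquad
a_\eps=(1-\rho)(\kappa+c_2)\frac h{\eps^2},\qquad
b_\eps=(c_2\kappa+c_3)\frac{h^3}{\eps^4}.
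\]
Fix $m\in\{0,1\}$, $a,b\ge0$, $\theta\in(0,1]$ and $C_0>0$. We call $(\eps,\tau,\rho,h)$ \emph{admissible} if
\begin{equation}\label{adm}
|m_\eps-m|+|a_\eps-a|+|b_\eps-b|\le C_0\,\eps^\theta .
\end{equation}
All constants below are uniform over admissible parameters.

\begin{theorem}[Singular limit]\label{main}
Let $E(t)$, $0\le t<T_*$, be a regular solution of \eqref{law}. Let $T<T_*$, and let $s>d/2+3$ and $\ell\ge2$ be integers. There exist $C,N,r_*,\eps_0>0$ such that for all admissible parameters with $\eps<\eps_0$ there is a smooth function $\bar u$ on $[0,T]\times\T^d$ with the following properties.
\begin{enumerate}
\item We have $\bar u=\sign(\sdist)$ where $|\sdist|\ge r_*$. On $\{|\sdist|\le r_*\}$ there is a function $\dd$ with
\[
\Big\|\dd-\frac{\sdist}{\sqrt{1-mV^2}}\Big\|_{C^3}+\Big\|\bar u-\phi\Big(\frac\dd\eps\Big)\Big\|_{L^\infty}\le C\eps^\theta .
\]
\item Let $u_n$ solve \eqref{fista0} and put $e_n=u_n-\bar u(nh)$. If
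\begin{equation}\label{prepared}
\|e_1\|_{H^{s+1}}+h^{-1}\|e_1-e_0\|_{H^{s+1}}\le\eps^N,
\end{equation}
then $\|e_n\|_{H^s}\le\eps^\ell$ whenever $nh\le T$.
\item For these iterates and $t=nh\le T$, we have $u_n\sign(\sdist)\ge\frac12$ where $|\sdist(t,\cdot)|\ge C\eps^\theta$, and
\[
\big\|u_n-(2\cdot1_{E(t)}-1)\big\|_{L^1}+\Big|F^{GL}_\eps(u_n)-\frac{c_0}2\int_{\Gamma(t)}\Big(\sqrt{1-mV^2}+\frac1{\sqrt{1-mV^2}}\Big)\Big|\le C\eps^\theta .
\]
\end{enumerate}
\end{theorem}

The proof occupies Sections \ref{s:approx} and \ref{s:stab}. The limiting energy is $c_0$ times the perimeter if $m=0$. For $m=1$ it is the velocity-adjusted perimeter predicted in \cite{ADGOW}.

\subsection{The role of the step size}
In \cite{ADGOW}, the momentum parameter is $\rho=1/(1+\alpha\tau)$. Fix $\alpha>0$ and let $\tau=\eps^p$. Direct substitution shows that \eqref{adm} holds for every $p\in\R$, with some $\theta>0$, for the following time units and laws.

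\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|l|c}
exponent & $h$ & singular limit & order of $1/h$\\\hline
$p>2$ & $\tau$ & $\dot V=(1-V^2)(H-\alpha V)$ & $\eps^{-p}$\\
$p=2$ & $\tau$ & $\dot V=(1-V^2)(H-\alpha V)-c_2V^3$ & $\eps^{-2}$\\
$1<p<2$ & $(\eps\tau)^{2/3}$ & $c_2V^3=H$ & $\eps^{-2(1+p)/3}$\\
$p=1$ & $\eps^{4/3}$ & $(3c_2+c_3)V^3=H$ & $\eps^{-4/3}$\\
$2/3<p<1$ & $\eps^{4/3}$ & $(2c_2+c_3)V^3=H$ & $\eps^{-4/3}$\\
$p=2/3$ & $\eps^{4/3}$ & $(2+c_2)\alpha V+(2c_2+c_3)V^3=H$ & $\eps^{-4/3}$\\
$p<2/3$ & $\eps^2/(1-\rho)$ & $(2+c_2)V=H$ & $\eps^{-2+\max\{p,0\}}$
\end{tabular}
\end{center}

The number $1/h$ of iterations per unit time is smallest for $\eps\le\tau\le\eps^{2/3}$. This accounts for the observation in \cite{ADGOW} that the benefit of momentum is lost both for small and for very large steps.

The parameters can also be chosen independently. For any $\tau\in[1,\infty]$ and $\rho=1-\alpha\eps^{2/3}$ with $\alpha\ge0$, we obtain the law in the row $p=2/3$, with $\theta=2/3$. A fixed $\rho<1$, including $\rho=0$, gives the last row.

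The flow $bV^3=H$ differs from mean curvature flow in its geometry as well as its speed. In the plane it is the affine curve shortening flow \cite{ST}, under which ellipses shrink without becoming rounder.

\subsection{Continuous time}

\begin{corollary}[Accelerated Allen-Cahn equation]
Let $\alpha\ge0$, let $E(t)$, $0\le t<T_*$, be a smooth solution of \eqref{formal} with $|V|<1$, and let $T<T_*$. For small $\eps$, equation \eqref{aac} has a classical solution on $[0,T]$ which satisfies the estimates of Theorem \ref{main}(3) with $\theta=1$ at every time.
\end{corollary}

\begin{proof}
Fix $\eps$. The parameters $h=\tau\le\eps^3$ and $\rho=1/(1+\alpha\tau)$ are admissible for $(m,a,b)=(1,\alpha,0)$ and $\theta=1$. Take $e_0=e_1=0$. Then $u_n$ is bounded in $H^s$ uniformly in $\tau$. For $w_n=(u_n-u_{n-1})/\tau$ we have
\[
\kappa Ju_n=\rho(\eps^2+2\tau^2)\Big(\frac{w_n-w_{n-1}}\tau+\alpha w_n\Big).
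\]
The derivatives of the function $\bar u$ constructed below are bounded independently of $\tau$, so $w_1$ is bounded in $H^s$. By \eqref{fista}, $w_n$ and its difference quotients are then bounded in $H^{s-2}$. By the Arzel\`a-Ascoli theorem, the piecewise linear interpolants converge in $C([0,T];H^{s-1})$ along a sequence $\tau\to0$. The limit solves \eqref{aac}, classically since $H^{s-1}\subset C^2$, and it inherits the estimates.
\end{proof}

\subsection{FISTA vs CINEMA and gradient descent}
Let $\Phi$ be a primitive of $\sqrt W\,1_{[-1,1]}$. The next bound combines the dissipation inequality of \cite[Lemma 3.2]{DOSW}, extended to include momentum, with the compactness argument of \cite{BK}.

\begin{lemma}[Slow motion]\label{slow}
Let $u_n$ be generated by CINEMA with any $\tau\in(0,\infty]$ and $\rho\in[0,1]$, and let $\mathsf E=F^{GL}_\eps(u_1)+\frac\eps{2\tau^2}\|u_1-u_0\|_{L^2}^2$. Then
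$\|\Phi(u_n)-\Phi(u_1)\|_{L^1}\le C\,\mathsf E\,\eps\sqrt n$.
\end{lemma}

\begin{proof}
Put $d_j=u_j-u_{j-1}$ and test the scheme with $\eps d_j$. We have $2(d_j-\rho d_{j-1})d_j\ge d_j^2-d_{j-1}^2$, and by concavity
\[
\big(2u_j+W_{conc}'(u_{j-1})\big)d_j\ge W(u_j)-W(u_{j-1})+d_j^2 .
\]
Summing gives $F^{GL}_\eps(u_n)+\eps^{-1}\sum_{j=2}^n\|d_j\|_{L^2}^2\le\mathsf E$. Since $\Phi'$ is Lipschitz,
$|\Phi(u_j)-\Phi(u_{j-1})|\le\sqrt{W(u_j)}\,|d_j|+Cd_j^2$. Now integrate, sum, and apply the Cauchy-Schwarz inequality.
\end{proof}

Consider a non-stationary flow in Theorem \ref{main} with $h=\eps^{4/3}$ and $\tau\ge\eps$. The initial data have bounded energy, and their kinetic energy is $O(\eps^{2/3})$. FISTA moves the interface from $\Gamma(0)$ to $\Gamma(T)$ in $T\eps^{-4/3}$ steps. From the same data, CINEMA and gradient descent need at least $c\,\eps^{-2}$ steps by Lemma \ref{slow}. A step has the same cost in all three schemes, up to vector additions.

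\section{Approximate solutions}\label{s:approx}

\subsection{Scales and notation}
From now on $\eps$ is small. Set
\[
\delta=\frac h\eps,\qquad \beta=\frac{\eps^2}h,\qquad \sigma=\eps+\delta^2+|m_\eps-m| .
\]
The definitions and \eqref{adm} give
\begin{equation}\label{scales}
\kappa\delta^2=m_\eps,\quad \kappa h=m_\eps\beta,\quad \delta\beta=\eps,\quad \delta^2\beta=h,\quad \kappa(1-\rho)+\kappa\delta^2\le C\beta .
\end{equation}
In particular $\delta\le C\eps^{1/3}$. If $m=1$, then $\beta\ge c$, $\delta\le C\eps$ and $1-\rho\le Ch$. In both cases, $\sigma\le C\min\{\eps^\theta,\beta\}$.

Fix $T'\in(T,T_*)$, write $r_0=\sdist$, and let $\mathcal O=\{0\le t\le T',\ |r_0|\le r_*\}$ with $r_*$ small. A family of functions on $\mathcal O$ is \emph{bounded} if it is bounded in every $C^j(\mathcal O)$. In Lemmas \ref{profile} and \ref{phase}, $O(\cdot)$ is meant in this sense.

Fix an integer $M\ge5$. On functions of $t$, we let $J$ act through shifts by $h$. Let $P$ be the Taylor polynomial of degree $3M+1$ of
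$X\mapsto\kappa(1-e^{-\delta X})(1-\rho e^{-\delta X})$. Since $\kappa\delta^{3M+2}\le C\eps^M$,
\begin{equation}\label{taylor}
|\kappa Jw-P(\eps\partial_t)w|\le C\eps^M\sup|(\eps\partial_t)^{3M+2}w| .
\end{equation}
The polynomial $P$ has no constant term. With the bounded numbers $\tilde a=\kappa(1-\rho)/\beta$ and $\tilde b=\kappa\delta^2/\beta$, we have, coefficientwise,
\begin{equation}\label{P}
P(X)=(m_\eps+O(h))X^2+O(h)X^4+\eps(\tilde aX-\tilde bX^3)+O(\eps\delta^2).
\end{equation}
All coefficients of $\kappa^{-1}P$ are $O(\sigma)$.

\subsection{The profile and its correctors}
We use the ansatz $U(r/\eps,t,x)$ with a bounded phase $r$ satisfying $g\ge c$. On functions $U(z,t,x)$, the operators $\eps\partial_t$ and $\eps\nabla$ become
\[
X_t=r_t\partial_z+\eps\partial_t,\qquad X_x=\nabla r\,\partial_z+\eps\nabla .
\]
Both commute with $\partial_z$. We abbreviate $P=P(X_t)$. Let $\cS$ be the class of families $F(z,t,x)$ such that $F$ and each of its derivatives are bounded by $C(1+|z|)^Ce^{-k|z|/g}$, with $C$ depending on the derivative. All derivatives of $U_0=\phi(z/g)$ lie in $\cS$. For a bounded function $\lambda(t,x)$, put
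\[
\mathcal R(U)=PU-X_x\cdot X_xU+W'(U-\kappa^{-1}PU)+\eps^2\lambda z\,\partial_zU_0 .
\]
The last term exploits the relation $r=\eps z$, an idea from \cite{ABC}.

\begin{lemma}\label{profile}
There are $U\in U_0+\sigma\cS$ and $\Lambda=\Lambda[r,\lambda]$ such that
\[
\mathcal R(U)\in\eps\Lambda\,\partial_zU_0+\eps^M\cS,\qquad \Lambda=\mathcal G[r]+O(\eps^\theta).
\]
If $r$ and $\lambda$ depend on a further parameter with bounded derivatives, then these statements also hold for derivatives in that parameter.
\end{lemma}

\begin{proof}
We treat a further parameter as one more variable alongside $(t,x)$.

{\bf Step 1. Correctors.} In the variable $\zeta=z/g$, let $L_0=-\partial_\zeta^2+W''(\phi)$. If $F\in\cS$ and $\int F\phi'\,d\zeta=0$, then
\[
\psi=-\phi'(\zeta)\int_0^\zeta\frac1{\phi'(y)^2}\int_{-\infty}^yF\phi'\;dy
\]
solves $L_0\psi=F$. It lies in $\cS$, because the inner integral also equals $-\int_y^\infty F\phi'$.

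By \eqref{P}, $\mathcal R(U_0)\in\sigma\cS$. Moreover, for $U\in U_0+\sigma\cS$, $\psi\in\cS$ and $j\ge1$,
\[
\mathcal R(U+\sigma^j\psi)\in\mathcal R(U)+\sigma^jL_0\psi+\sigma^{j+1}\cS .
\]
We can therefore remove the part of the residual orthogonal to $\phi'$, one power of $\sigma$ at a time. After $\lceil M/\theta\rceil$ steps, $\mathcal R(U)\in\eps\Lambda\partial_zU_0+\eps^M\cS$ for some function $\Lambda(t,x)$.

{\bf Step 2. Identification of $\Lambda$.} Multiply this relation by $\partial_z(U-\kappa^{-1}PU)$ and integrate in $z$. The potential term vanishes, and so does $\int PU\,\partial_zPU$. Hence
\[
\eps\Lambda\Big(\frac{c_0}g+O(\sigma)\Big)=\int PU\,U_z-\int(X_x\cdot X_xU)\,U_z+\frac1\kappa\int(X_x\cdot X_xU)\,PU_z+O(\eps^2).
\]
From $X_t(X_tU\,U_z)=X_t^2U\,U_z+\frac12\partial_z(X_tU)^2$ we get
\[
\int X_t^2U\,U_z=\eps\,\partial_t\int X_tU\,U_z=\eps c_0\,\partial_t\frac{r_t}g+O(\eps\sigma).
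\]
Likewise, $\int(X_x\cdot X_xU)U_z=\eps c_0\dv(\nabla r/g)+O(\eps\sigma)$.

All other terms have coefficients $O(\sigma)$. In them we may replace $X_t$ and $X_x$ by $r_t\partial_z$ and $\nabla r\,\partial_z$, at the cost $O(\eps\sigma)$. The even powers in $P$ then integrate to zero. The odd powers carry a factor $\eps$, so we may also replace $U$ by $U_0$. They contribute
\[
\eps c_0\Big\{\tilde a\,\frac{r_t}g+\tilde bc_2\frac{r_t^3}{g^3}+\frac{|\nabla r|^2}{\kappa g^2}\Big(\tilde ac_2\frac{r_t}g+\tilde bc_3\frac{r_t^3}{g^3}\Big)\Big\}+O(\eps\sigma).
\]
Here $|\nabla r|^2/(\kappa g^2)=1/\kappa+O(m/\kappa)$, and $m/\kappa\le C\delta^2$. Finally, $\tilde a(1+c_2/\kappa)=a_\eps$ and $\tilde b(c_2+c_3/\kappa)=b_\eps$. The claim follows from \eqref{adm}.
\end{proof}

\subsection{The position of the interface}

\begin{lemma}\label{phase}
There are bounded $r=r_0+O(\eps^\theta)$ and $\lambda$ with $\Lambda[r,\lambda]=\lambda r+O(\eps^M)$.
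\end{lemma}

\begin{proof}
By \eqref{levelset}, $\mathcal G[r_0]$ vanishes on $\{r_0=0\}$. Thus $\lambda_0=\mathcal G[r_0]/r_0$ is smooth. Suppose that $(r,\lambda)=(r_0,\lambda_0)+O(\eps^\theta)$ and $\Lambda-\lambda r=\eps^{j\theta}F$ with $F$ bounded. For $j=1$ this holds with $(r_0,\lambda_0)$.

Let $\hat r,\hat\lambda$ be bounded, and apply Lemma \ref{profile} to $(r,\lambda)+\varsigma(\hat r,\hat\lambda)$ for $\varsigma$ in a small fixed interval. It shows that $\partial_\varsigma(\Lambda-\mathcal G)=O(\eps^\theta)$. For $\varsigma=\eps^{j\theta}$, the new defect is therefore
\[
\eps^{j\theta}\big(F+\mathcal G'[r_0]\hat r-\lambda_0\hat r-\hat\lambda r_0\big)+O(\eps^{(j+1)\theta}).
\]
Take $\hat r$ constant along normals, with trace $w$ on $\Gamma(t)$. On $\Gamma(t)$,
\[
\mathcal G'[r_0]\hat r=
\begin{cases}
(1-V^2)^{-1}\ddot w-\Delta_{\Gamma(t)}w+\text{terms in }\dot w,\ \nabla_\Gamma w,& m=1,\\
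(a+3bV^2)\dot w-\Delta_{\Gamma(t)}w+\text{terms in }\nabla_\Gamma w,& m=0.
\end{cases}
\]
So $\mathcal G'[r_0]\hat r-\lambda_0\hat r=-F$ is a linear hyperbolic or parabolic equation on a closed manifold, with smooth coefficients independent of $\eps$. By the standard linear theory, its solution with zero initial data exists on $[0,T']$ and depends continuously on $F$ in $C^\infty$. Hence $\hat r$ is bounded. So is
$\hat\lambda=(F+\mathcal G'[r_0]\hat r-\lambda_0\hat r)/r_0$, since the numerator vanishes on $\{r_0=0\}$. This raises $j$ by one, and we stop when $j\theta\ge M$.
\end{proof}

With these choices,
\begin{equation}\label{lifted}
PU-X_x\cdot X_xU+W'(U-\kappa^{-1}PU)\in\eps\lambda\,(r-\eps z)\,\partial_zU_0+\eps^M\cS .
\end{equation}

\subsection{The approximate solution and its translation mode}
Let $\dd=r/g$ and $\zeta=\dd/\eps$. Since $\dd=(1-mV^2)^{-1/2}r_0+O(\eps^\theta)$ and $r_*$ is small,
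\begin{equation}\label{timelike}
|\nabla\dd|\ge\tfrac12,\qquad m\,\dd_t^2\le(1-c)|\nabla\dd|^2\qquad\text{on }\mathcal O.
\end{equation}
Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. With $\chi=\chi(\sqrt\eps\,\zeta)$, define
\[
\bar u=\chi\,U(r/\eps,t,x)+(1-\chi)\sign\zeta,\qquad \Psi=\chi\,U_z(r/\eps,t,x)+\eps^3 .
\]
Both are locally constant where $|r_0|\ge r_*/4$, and we extend them to $\T^d$ accordingly. Outside $\mathcal O$, formulas are read with $\zeta=\pm\infty$. For $t\ge2h$, put $Y=\bar u-J\bar u$ and
\[
\mathbb Le=\kappa Je-\eps^2\Delta e+W''(Y)(e-Je).
\]

\begin{lemma}\label{approx}
The following estimates hold.
\begin{enumerate}
\item $|(\eps\nabla)^j(\kappa J\bar u-\eps^2\Delta\bar u+W'(Y))|\le C_j\eps^M$ for every $j\ge0$.
\item The functions $\bar u-\phi(\zeta)$ and $Y-\phi(\zeta)$ are $O(\sigma)$, also after repeated application of $\eps\partial_t$ and $\eps\nabla$.
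\item As a function of $(\zeta,t,x)$, the difference $\Psi-\phi'(\zeta)/g-\eps^3$ and each of its derivatives are bounded by $C\min\{\sigma,\sqrt\sigma\,(\phi'+\eps^3)\}$. In particular, $\Psi$ is comparable to $\phi'+\eps^3$, and its derivatives in $(\zeta,t,x)$ are $O(\Psi)$.
\item $|\mathbb L\Psi-k^2\eps^3|\le C\eps^2\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cut-off causes errors smaller than any power of $\eps$. Claim (1) follows from \eqref{taylor} and from \eqref{lifted} at $z=r/\eps$. Claim (2) holds because $U$ and $U-\kappa^{-1}PU$ lie in $U_0+\sigma\cS$. For (3), distinguish whether or not $|\zeta|\le\frac4k|\log\eps|$. Since $\sigma\le C\eps^\theta$, in both cases
\[
\sigma(1+|\zeta|)^Ce^{-k|\zeta|}\le C'\sqrt\sigma\,(\phi'+\eps^3).
\]
For (4), differentiate \eqref{lifted} in $z$ and then set $z=r/\eps$. The right-hand side becomes $-\eps^2\lambda\,\partial_zU_0+O(\eps^M)$. By \eqref{taylor} and $M\ge5$, this gives $\mathbb L(\Psi-\eps^3)=O(\eps^2\Psi)$. Finally, $\mathbb L\eps^3=\eps^3W''(Y)$ and $|W''(Y)-k^2|\le C|Y-\sign\zeta|\le C\Psi$.
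\end{proof}

\section{Stability in discrete time}\label{s:stab}

A subscript $n$ on $\Psi$, $Y$ and related coefficients means evaluation at the time $nh\le T'$.

\begin{theorem}[Linear stability]\label{linear}
Let $e_0,e_1\in H^1$ and $\mathbb Le_n=F_n\in L^2$ for $n\ge2$. Then, for $nh\le T$,
\[
\|e_n\|_{L^2}\le C\eps^{-2}\Big(\|e_1\|_{H^1}+h^{-1}\|e_1-e_0\|_{L^2}+\max_{2\le j\le n}\|F_j\|_{L^2}\Big).
\]
\end{theorem}

We divide by the positive approximate solution $\Psi$, which is the classical ground state substitution. We then use a multiplier which moves with the interface, a discrete counterpart of the adapted frames of \cite{J}.

\subsection{Weighted norms}
Write $D=\eps\nabla$, $\omega=\Psi^2$ and $q=k^2\eps^3\Psi$. Let $\nn=\chi_0\nabla\dd/|\nabla\dd|^2$, where $\chi_0$ is a fixed cut-off with values in $[0,1]$, equal to $1$ for $|r_0|\le r_*/2$ and supported in $\{|r_0|<r_*\}$. At each time define
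\begin{gather*}
\|f\|^2=\int\omega f^2,\qquad Q(f)=\int\omega|Df|^2+qf^2,\qquad \cN(f)=\int\omega(\nn\cdot Df)^2+qf^2,\\
\mathcal Lf=\omega^{-1}\big(-D\cdot(\omega Df)+qf\big).
\end{gather*}
We write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. The weights at neighboring times differ by a factor $1+O(\delta)$, so we omit the time index from $\|\cdot\|$ and $Q$ in estimates.

If $m=0$, then $|\nabla\dd|=1$ on $\Sigma=\{\dd=0\}$. We then use normal coordinates $x=y+\eps z\nabla\dd(y)$ with $y\in\Sigma$, and the average
\[
\langle f\rangle(y)=\int_{-R}^Rf\,\phi'(z)^2\,dz\Big/\int_{-R}^R\phi'(z)^2\,dz,\qquad R=\frac2k|\log\eps| .
\]

\begin{lemma}\label{weighted}
Let $m=0$. The following hold uniformly in time.
\begin{enumerate}
\item $\cN(f)\le C\|\mathcal Lf\|^2+C\sigma\big(Q(f)+\eps^2\|f\|^2\big)$ for $f\in H^2$.
\item If $|\mathcal K|\le C$ and $f\in H^1$, then
$\int\mathcal K\omega f^2\ge\big(\inf_\Sigma\langle\mathcal K\rangle-o(1)\big)\|f\|^2-C\|f\|\,Q(f)^{1/2}$.
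\end{enumerate}
\end{lemma}

Appendix \ref{app} contains the proof.

\subsection{The linearized scheme}

\begin{proof}[Proof of Theorem \ref{linear}]
By elliptic regularity, $e_n\in H^2$ for $n\ge2$.

{\bf Step 1. Ground state substitution.} Let $\mu_n=\kappa-W''(Y_n)$, which is comparable to $\kappa$ because $W''<2$. Then $\mathbb Le_n=\mu_nJe_n-D\cdot De_n+W''(Y_n)e_n$. Put
\[
f_n=e_n/\Psi_n,\qquad p_n=f_n-f_{n-1},\qquad w_n=p_n-p_{n-1}.
\]
We have $Je_n=f_nJ\Psi_n+(\Psi_n-J\Psi_n)p_n-\rho\Psi_{n-2}p_{n-1}$. Lemma \ref{approx}(4) therefore yields
\begin{equation}\label{ground}
A_np_n-B_np_{n-1}+\omega_n\mathcal L_nf_n=\Psi_n\tilde F_n,\qquad |\tilde F_n|\le|F_n|+C\eps^2|e_n|,
\end{equation}
where
\[
A_n=\mu_n\Psi_n\big((1+\rho)\Psi_{n-1}-\rho\Psi_{n-2}\big),\qquad B_n=\rho\mu_n\Psi_n\Psi_{n-2}.
\]
With $F_1=0$, we measure energy, dissipation and errors by
\begin{align*}
\cE_n&=\rho\kappa\|p_n\|^2+Q(f_n)+\eps^2\|f_n\|^2,\\
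\cD_n&=\rho\kappa\|w_n\|^2+Q(p_n)+\beta\|p_n\|^2,\\
\cZ_n&=h\cE_n+\delta^2\cN_n(f_n)+h\eps^{-2}\|F_n\|_{L^2}^2 .
\end{align*}
Since $\beta h=\eps^2$, we have $\|\tilde F_n\|^2_{L^2}\le C\beta\cZ_n$.

{\bf Step 2. A vector field which transports the weight.} Primes on coefficients now denote $\partial_\zeta$. Let $\gamma=\delta\,\dd_t$. For $|j|\le2$ we have $\zeta_{n+j}=\zeta_n+j\gamma+O(h\delta)$, so Lemma \ref{approx}(3) gives
\begin{equation}\label{shift}
\Psi_{n+j}=\Psi(\zeta+j\gamma,nh,x)+O(h)\Psi .
\end{equation}
Define
\[
\xi=\frac\nn\omega\int_0^\gamma\omega(\zeta+y,t,x)\,dy=(\gamma+\delta^2\Xi)\,\nn .
\]
Here $\Xi(\zeta,t,x)$ and its derivatives are bounded, and $\chi_0=1$ wherever $\omega$ or $\Xi$ depends on $\zeta$. Since $D\zeta=\nabla\dd$ and $\eps\delta=h$,
\begin{equation}\label{xi}
\begin{aligned}
D\cdot(\omega_n\xi_n)&=\omega_{n+1}-\omega_n+O(h)\omega, &\quad D\xi_n&=O(\delta^2)\,\nn\otimes\nn+O(h),\\
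D\cdot(q_n\xi_n)&=q_{n+1}-q_n+O(\delta^2+h)q, & \xi_{n+1}-\xi_n&=O(\delta^3+\delta h).
\end{aligned}
\end{equation}
Moreover, by \eqref{timelike},
\begin{equation}\label{subluminal}
B_n|\xi_n|^2\le(m+o(1))\,\dd_t^2|\nn|^2\omega_n\le(1-c)\,\omega_n .
\end{equation}
It follows that
\[
\cH_n=\frac12\int B_{n+1}p_n^2-\int B_{n+1}p_n\,\xi_{n+1}\cdot Df_n+\frac12Q_{n+1}(f_n)+\eps^2\int\omega_{n+1}f_n^2
\]
is comparable to $\cE_n$.

{\bf Step 3. Energy identity.} Multiply \eqref{ground} by $p_n-\xi_n\cdot Df_n$ and integrate. We use
\begin{align*}
(A_np_n-B_np_{n-1})p_n&=(A_n-\tfrac12B_n)p_n^2-\tfrac12B_np_{n-1}^2+\tfrac12B_nw_n^2,\\
2Q_n(f_n,p_n)&=Q_n(f_n)-Q_n(f_{n-1})+Q_n(p_n),\\
p_{n-1}Df_n&=p_{n-1}Df_{n-1}+\tfrac12D(p_n^2)-w_nDp_n,\\
-Q(f,\xi\cdot Df)&=\int\tfrac12D\cdot(\omega\xi)|Df|^2-\omega\,D\xi(Df,Df)+\tfrac12D\cdot(q\xi)f^2 .
\end{align*}
The result is
\begin{equation}\label{identity}
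\cH_n-\cH_{n-1}+\Big[\frac12\int B_nw_n^2-\int B_nw_n\,\xi_n\cdot Dp_n+\frac12Q_n(p_n)\Big]+\int K_np_n^2=\sum_{i=1}^5I_i,
\end{equation}
where $K_n=A_n-\frac12B_n-\frac12B_{n+1}-\frac12D\cdot(B_n\xi_n)$ and
\begin{align*}
I_1&=\int\Psi_n\tilde F_n\,(p_n-\xi_n\cdot Df_n),\qquad
I_2=\int p_n\,(A_n\xi_n-B_{n+1}\xi_{n+1})\cdot Df_n,\\
I_3&=\int\tfrac12\big(\omega_{n+1}-\omega_n-D\cdot(\omega_n\xi_n)\big)|Df_n|^2+\omega_nD\xi_n(Df_n,Df_n),\\
I_4&=\tfrac12\int\big(q_{n+1}-q_n-D\cdot(q_n\xi_n)\big)f_n^2,\qquad
I_5=\eps^2\int\omega_{n+1}f_n^2-\omega_nf_{n-1}^2 .
\end{align*}
By \eqref{subluminal}, the bracket in \eqref{identity} is at least $c\,(\rho\kappa\|w_n\|^2+Q(p_n))$.

{\bf Step 4. The coefficients.} Let $\mu=\kappa-W''(\phi(\zeta))$, so that $|\mu'|\le C$. We write $\approx$ for equality up to $O((m_\eps+\delta+\sigma)\beta\omega)$. By \eqref{scales} and $\sigma\le C\beta$, this allows errors of size $\omega$ times
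\[
\kappa h,\qquad \kappa\delta^3,\qquad \kappa(1-\rho)\delta,\qquad \sigma(\delta+1-\rho).
\]
By Lemma \ref{approx}(2), the last of these is the cost of replacing $\kappa-W''(Y)$ by $\mu$ in the next three expressions. Taylor expansion in \eqref{shift} gives
\begin{align*}
A_n-B_n&=\mu_n\Psi_n\big((1-\rho)\Psi_{n-1}+2\rho(\Psi_{n-1}-\Psi_{n-2})\big)\approx(1-\rho)\mu\omega+\gamma\mu\omega'-3\gamma^2\mu\Psi\Psi'',\\
B_{n+1}-B_n&\approx\gamma(\mu\omega)'+\tfrac12\gamma^2(\mu'\omega-\mu\omega')',\\
D\cdot(B_n\xi_n)&\approx\gamma(\mu\omega)'-\tfrac12\gamma^2(\mu\omega')' .
\end{align*}
Consequently,
\begin{equation}\label{K}
K_n\approx(1-\rho)\mu\omega+\gamma^2\Big(-3\mu\Psi\Psi''+\big(\tfrac12\mu\omega'-\tfrac14\mu'\omega\big)'\Big)-\gamma\mu'\omega .
\end{equation}
Also $B_{n+1}-A_n=\gamma\mu'\omega+O(\beta)\omega$. With \eqref{xi} and \eqref{scales} this implies
$A_n\xi_n-B_{n+1}\xi_{n+1}=O(\delta^2)\omega\,\nn+O(\eps)\omega$. Hence
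\begin{align*}
I_1&\le C(\beta\cZ_n)^{1/2}\big(\|p_n\|+\delta\|Df_n\|\big), &
I_2&\le C\|p_n\|\big(\delta^2\cN_n(f_n)^{1/2}+\eps\|Df_n\|\big),\\
I_3+I_4&\le ChQ(f_n)+C\delta^2\cN_n(f_n), &
I_5&\le C\eps^2\|f_n\|\big(\|p_n\|+\delta\|Df_n\|+h\|f_n\|\big).
\end{align*}
For $I_5$ we used $f_n^2-f_{n-1}^2\le2f_np_n$, the first relation in \eqref{xi}, and an integration by parts. Since $\delta^2\le C\beta$, $\beta\delta^2=h$ and $\eps^2=\beta h$, we conclude that
\begin{equation}\label{basic}
\cH_n-\cH_{n-1}+c\big(\rho\kappa\|w_n\|^2+Q(p_n)\big)+\int K_np_n^2\le C\big(\beta\|p_n\|^2\cZ_n\big)^{1/2}+C\cZ_n .
\end{equation}
We will deduce
\begin{equation}\label{gronwall}
\cE_n\le C\cE_1+Ch\sum_{j=2}^n\big(\cE_j+\eps^{-2}\|F_j\|_{L^2}^2\big).
\end{equation}

{\bf Step 5. The case $m=1$.} Here $\beta\ge c$, so $|K_n|\le C\beta\omega$. Furthermore $\beta\|p_n\|^2=\kappa h\|p_n\|^2/m_\eps\le Ch\cE_n$, and $\delta^2\le Ch$. Summing \eqref{basic} gives \eqref{gronwall}.

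{\bf Step 6. The case $m=0$: positivity of the friction.} Now $\beta\|p_n\|^2$ has to be controlled by $K_n$. We treat the three terms of \eqref{K} in turn. The error in \eqref{K} is $o(\beta)\omega$, and the first term is at least $c\,a_\eps\beta\omega$.

The second term equals $m_\eps\mathcal K\omega$ with $\mathcal K$ bounded. In $\langle\mathcal K\rangle$ we may replace $\Psi$ by $\phi'(z)/g(y)$ and $\dd_t$ by $V(y)$, with an error $o(1)$. The total derivative then contributes $o(1)$. Since $\mu\phi'=\kappa\phi'-\phi'''$,
\[
-\int_\R\mu\,\phi'\phi'''=c_0(c_2\kappa+c_3),\qquad\text{so}\qquad m_\eps\langle\mathcal K\rangle=\big(3b_\eps V^2+o(1)\big)\beta .
\]
We apply Lemma \ref{weighted}(2) and note that $m_\eps\|p_n\|Q(p_n)^{1/2}\le C\sqrt{m_\eps}\,\cD_n$. Since the flow is regular, $a+b\min V^2>0$. The first two terms of \eqref{K} therefore contribute at least $c\beta\|p_n\|^2-o(1)\cD_n$ to $\int K_np_n^2$.

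The third term may be much larger than $\beta\omega$, but it can be summed by parts. We have $-\mu'(\phi')^2=W'''(\phi)(\phi')^3=(\phi'\phi'''-(\phi'')^2)'$. Lemma \ref{approx}(3) also gives $\phi'\,|\omega-(\phi'/g)^2|\le C\sigma\omega$. Hence
\[
-\gamma\mu'\omega\approx D\cdot\Theta,\qquad \Theta=\rho\gamma g^{-2}\big(\phi'\phi'''-(\phi'')^2\big)(\zeta)\,\nn .
\]
This field satisfies $\Theta_n=O(\rho\delta)\omega\,\nn_n$ and $\Theta_n-\Theta_{n-1}=O(\delta^2)\omega\,\nn_{n-1}+O(\delta h)\omega$. Put $\mathcal C_n=-2\int p_n\Theta_n\cdot Df_n$. Then $|\mathcal C_n|\le C\delta\cE_n$, and
\[
\int(D\cdot\Theta_n)\,p_n^2=\mathcal C_n-\mathcal C_{n-1}+2\int\big(w_n\Theta_{n-1}+p_n(\Theta_n-\Theta_{n-1})\big)\cdot Df_{n-1}.
\]
The last integral is bounded in absolute value by $C(\cD_n\cZ_{n-1})^{1/2}$. Young's inequality now turns \eqref{basic} into
\begin{equation}\label{damped}
(\cH_n+\mathcal C_n)-(\cH_{n-1}+\mathcal C_{n-1})+c\,\cD_n\le C(\cZ_n+\cZ_{n-1}).
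\end{equation}

{\bf Step 7. The case $m=0$: normal derivatives.} We have $|A_n-B_n|\le C\kappa(1-\rho+\delta)\omega\le C\sqrt{\kappa\beta}\,\omega$. Thus \eqref{ground} gives
$\|\mathcal L_nf_n\|^2\le C\kappa\cD_n+C\|\tilde F_n\|_{L^2}^2$. By Lemma \ref{weighted}(1) and $\delta^2\sigma\le Ch$,
\[
\cZ_n\le Cm_\eps\cD_n+Ch\big(\cE_n+\eps^{-2}\|F_n\|_{L^2}^2\big)\qquad(n\ge2).
\]
Trivially $\cZ_1\le C\cE_1$. We sum \eqref{damped} and absorb the terms $m_\eps\cD_j$, which is possible since $m_\eps\to0$. This proves \eqref{gronwall}.

{\bf Step 8. Conclusion.} We have $\Psi_0p_1=e_1-e_0+O(\delta)e_1$ and $\kappa h^2+\kappa\delta^2\le C$. Hence
$\cE_1\le C(\|e_1\|_{H^1}+h^{-1}\|e_1-e_0\|_{L^2})^2$. Since $\eps^2\|e_n\|^2_{L^2}\le C\cE_n$, the discrete Gronwall inequality finishes the proof.
\end{proof}

\subsection{The nonlinear scheme}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\ell\ge4s+3$. Let $N=\ell+3s+3$, and construct $\bar u$ with $M=N+s$.

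{\bf First claim.} This follows from Lemma \ref{phase} and Lemma \ref{approx}(2).

{\bf Second claim.} If $\mathbb Le=F$ and $\partial^I$ is a spatial derivative, then
$\mathbb L\partial^Ie=\partial^IF-[\partial^I,W''(Y)](e-Je)$. The commutator contains only lower derivatives of $e$, and each derivative of $W''(Y)$ costs a factor $\eps^{-1}$. Induction on $|I|$ in Theorem \ref{linear} therefore gives, under \eqref{prepared},
\[
\|e_n\|_{H^s}\le C\eps^{-3s-2}\Big(\eps^N+\max_{2\le j\le n}\|F_j\|_{H^s}\Big).
\]
For $e_n=u_n-\bar u(nh)$, the function $-F_n$ is the residual in Lemma \ref{approx}(1) plus
\[
W'(Y_n+\tilde e_n)-W'(Y_n)-W''(Y_n)\tilde e_n,\qquad \tilde e_n=(1+\rho)e_{n-1}-\rho e_{n-2}.
\]
Suppose that $\|e_j\|_{H^s}\le\eps^\ell$ for all $j<n$, which is true for $n=2$. Since $s>d/2$, the product and composition estimates in $H^s$ give $\|F_j\|_{H^s}\le C(\eps^N+\eps^{2\ell-s})$ for $j\le n$. Hence $\|e_n\|_{H^s}\le C\eps^{\ell+1}\le\eps^\ell$, with $C$ independent of $n$. This closes the induction.

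{\bf Third claim.} By the second claim, it suffices to consider $\bar u$. The statement about the sign follows from the first claim. Since $U\in U_0+\sigma\cS$, we have $\|\bar u-\sign\zeta\|_{L^1}\le C\eps$. By the coarea formula,
\[
F_\eps^{GL}(\bar u)=\int\frac{|\nabla\dd|^2+1}{2\eps}\,\phi'\Big(\frac\dd\eps\Big)^2dx+O(\sigma)=\frac{c_0}2\int_{\{\dd=0\}}\Big(|\nabla\dd|+\frac1{|\nabla\dd|}\Big)+O(\sigma).
\]
The estimate for $\dd$ in the first claim completes the proof.
\end{proof}

\section{Conclusion}\label{s:conclusion}

We have shown that the single geometric law \eqref{law} governs FISTA for the Ginzburg-Landau functional, from the PDE regime to infinite step size. The formal limit of \cite{ADGOW} is its small step case. For large steps the motion is parabolic, and cubic friction sets the time unit $\eps^{4/3}$. This is a gain of a factor $\eps^{-2/3}$ over gradient descent and CINEMA.

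The theorem is restricted to smooth flows and to data which are well prepared to high order in the sense of \eqref{prepared}. For $m=0$, such data already move at the limiting velocity, so we do not describe the initial layer of an iteration started from rest. This layer, the behavior past singularities, and the corresponding limit on graphs remain open.

\appendix

\section{Weighted inequalities across the interface}\label{app}

\begin{proof}[Proof of Lemma \ref{weighted}]
Let $S=\{|z|<R\}$. For $|z|\le R+1$ we have $\zeta=z+O(\eps R^2)$ and $\phi'\ge c\eps^2$. By Lemma \ref{approx}(3), on this set
\begin{equation}\label{product}
\begin{aligned}
\omega\,dx&=(1+O(\sqrt\sigma))\,\phi'(z)^2\,dz\,d\varpi(y),\\
Df\cdot D\tilde f&=f_z\tilde f_z+D_\Sigma f\cdot D_\Sigma\tilde f+O(\eps R)|Df||D\tilde f|,
\end{aligned}
\end{equation}
where $\varpi$ is $\eps g^{-2}$ times the area measure of $\Sigma$ and $D_\Sigma=\eps\nabla_\Sigma$.

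Let $\chi_1(z)$ be a cut-off with bounded derivative, equal to $1$ for $|z|\le R$ and to $0$ for $|z|\ge R+1$. Set $f^\parallel=\chi_1\langle f\rangle$ and $f^\perp=f-f^\parallel$. Jensen's inequality gives
\[
\|\langle f\rangle\|_{L^2(\varpi)}\le C\|f\|,\qquad \|D_\Sigma\langle f\rangle\|_{L^2(\varpi)}\le C\|Df\|.
\]
Write $\mathsf e=\sigma(Q(f)+\eps^2\|f\|^2)$.

{\bf Step 1. Almost orthogonality.} For $R\le|z|\le R+1$ we have $\phi'\le C\eps^2$. Also $\int q(f^\parallel)^2\le C\eps^3\|f\|^2$. Thus all of $Q(f^\parallel)$ except the gradient term on $S$ is $O(\mathsf e)$. On $S$ we have
\[
\partial_zf^\parallel=0,\qquad |\nn\cdot Df^\parallel|\le C\eps R\,|Df^\parallel|,\qquad \int_{-R}^R(\phi')^2D_\Sigma f^\perp\,dz=0 .
\]
Together with \eqref{product}, these facts give
\begin{equation}\label{orth}
\cN(f^\parallel)\le C\mathsf e,\qquad |Q(f^\parallel,f^\perp)|\le C\big(\mathsf e\,Q(f^\perp)\big)^{1/2}.
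\end{equation}

{\bf Step 2. Coercivity.} For any $\tilde f\in H^1$ and $v=\Psi\tilde f$, integration by parts gives
\[
Q(\tilde f)=\int|Dv|^2+\mathcal Vv^2,\qquad
\mathcal V=\frac{D\cdot D\Psi+k^2\eps^3}\Psi=\frac{W''(\phi)\phi'/g+k^2\eps^3}{\phi'/g+\eps^3}+o(1).
\]
Here we used Lemma \ref{approx}(3) and $|\nabla\dd|=1+O(\sqrt\eps)$ on the support of $\Psi-\eps^3$. So $\mathcal V$ is bounded, and $\mathcal V\ge k^2/2$ outside $S$. It follows that
\[
\|\tilde f\|^2\le CQ(\tilde f)+C\int_S\omega\tilde f^2 .
\]
On each normal segment we use Hardy's inequality
\[
\int_0^R(f-f(0))^2e^{-2kz}\,dz\le k^{-2}\int_0^Rf_z^2e^{-2kz}\,dz,
\]
which follows by one integration by parts. Since $\phi'$ is comparable to $e^{-k|z|}$ and the mean minimizes the quadratic deviation, we obtain $\int_S\omega(f^\perp)^2\le CQ(f^\perp)$. Therefore
\begin{equation}\label{coercive}
\|f^\perp\|^2\le CQ(f^\perp).
\end{equation}

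{\bf Step 3. Conclusion.} We have $Q(f^\perp)=Q(f,f^\perp)-Q(f^\parallel,f^\perp)$ and $Q(f,f^\perp)=\int\omega f^\perp\mathcal Lf$. By \eqref{orth} and \eqref{coercive}, $Q(f^\perp)\le C\|\mathcal Lf\|^2+C\mathsf e$. As $\cN(f)\le CQ(f^\perp)+2\cN(f^\parallel)$, claim (1) follows.

The same identity and the Cauchy-Schwarz inequality give $\|f^\perp\|^2\le CQ(f^\perp)\le CQ(f)+o(1)\|f\|^2$. Finally, by \eqref{product},
\[
\int\big(\mathcal K-\inf_\Sigma\langle\mathcal K\rangle\big)\,\omega\,(f^\parallel)^2\ge-o(1)\|f\|^2 .
\]
Replacing $f^\parallel$ by $f$ changes this integral by at most $C\|f\|\|f^\perp\|$. This proves (2).
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADGOW} O. Akande, P. Dondl, K. Gupta, A. Onwunta, S. Wojtowytsch, \emph{Momentum-based minimization of the Ginzburg-Landau functional on Euclidean spaces and graphs}, arXiv:2501.00389.
\bibitem{ABC} N. Alikakos, P. Bates, X. Chen, \emph{Convergence of the Cahn-Hilliard equation to the Hele-Shaw model}, Arch. Rational Mech. Anal. 128 (1994).
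\bibitem{BT} A. Beck, M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci. 2 (2009).
\bibitem{BK} L. Bronsard, R. Kohn, \emph{Motion by mean curvature as the singular limit of Ginzburg-Landau dynamics}, J. Differential Equations 90 (1991).
\bibitem{CDILX} H. Chen, G. Dong, J. Iglesias, W. Liu, Z. Xie, \emph{Second-order flows for approaching stationary points of a class of non-convex energies via convex-splitting schemes}, arXiv:2402.12173.
\bibitem{dMS} P. de Mottoni, M. Schatzman, \emph{Geometrical evolution of developed interfaces}, Trans. Amer. Math. Soc. 347 (1995).
\bibitem{dPJM} M. del Pino, R. Jerrard, M. Musso, \emph{Interface dynamics in semilinear wave equations}, arXiv:1808.02471.
\bibitem{DOSW} P. Dondl, A. Onwunta, L. Striet, S. Wojtowytsch, \emph{Convex-concave splitting for the Allen-Cahn equation leads to $\eps^2$-slow movement of interfaces}, arXiv:2506.18869.
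\bibitem{FLM} R. Folino, C. Lattanzio, C. Mascia, \emph{Motion of interfaces for a damped hyperbolic Allen-Cahn equation}, arXiv:1802.05038.
\bibitem{GSJ} B. Galv\~ao-Sousa, R. Jerrard, \emph{Accelerating fronts in semilinear wave equations}, arXiv:1301.5609.
\bibitem{HN} D. Hilhorst, M. Nara, \emph{Singular limit of a damped wave equation with a bistable nonlinearity}, SIAM J. Math. Anal. 46 (2014).
\bibitem{J} R. Jerrard, \emph{Defects in semilinear wave equations and timelike minimal surfaces in Minkowski space}, Anal. PDE 4 (2011).
\bibitem{Neu} J. Neu, \emph{Kinks and the minimal surface equation in Minkowski space}, Physica D 43 (1990).
\bibitem{RN} H. Rotstein, A. Nepomnyashchy, \emph{Dynamics of kinks in two-dimensional hyperbolic models}, Physica D 136 (2000).
\bibitem{ST} G. Sapiro, A. Tannenbaum, \emph{On affine plane curve evolution}, J. Funct. Anal. 119 (1994).
\bibitem{SDJS} B. Shi, S. Du, M. Jordan, W. Su, \emph{Understanding the acceleration phenomenon via high-resolution differential equations}, Math. Program. 195 (2022).
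\bibitem{XLWB} J. Xu, Y. Li, S. Wu, A. Bousquet, \emph{On the stability and accuracy of partially and fully implicit schemes for phase field modeling}, Comput. Methods Appl. Mech. Engrg. 345 (2019).
\end{thebibliography}

\end{document}
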